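# The Price of Monotone Transfer with Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features and generalized policy improvement (GPI) were introduced to meet a monotone definition of transfer: solving more tasks should never make an agent worse on a new one. We show that GPI does not meet this definition, and we study what meeting it costs.

The failure appears in a natural random model, a tree with independent Gaussian features, in the long-horizon limit. GPI from the uniform policy alone earns about 68% of the optimal value with two actions, and nearly all of it with many. Once solved tasks are added, its share is exactly the largest cosine between the target and a solved task, provided that this cosine is positive and no solved task is parallel to the target.

Our main result covers all agents that reach the environment only through the actions and values proposed by their $N$ stored skills. Fix the discount factor. If such an agent is monotone and simulates $o(N^{k+1})$ transitions per step, then in *every* finite environment it does no better than the best plan that uses $k$ skills and then commits to one. A budget of $N^{k+o(1)}$ attains this value, and monotonicity, up to any fixed tolerance. Finally, even an agent that can query arbitrary states and actions needs exponentially many queries, in the worst case, to be nearly monotone and nearly as good as GPI.

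## 1 Introduction

An agent that faces many tasks in one environment can keep its solutions in a library and combine them when a new task arrives. We would like two things from such a library. Its skills should *compose*, achieving together what none achieves alone. They should also *accumulate*, so that a new skill does not spoil what the old ones could do.

Barreto et al. [5] made accumulation their definition of transfer. Training on a set of tasks must leave the agent at least as good, on any target, as training on a subset. They proposed successor features (SFs) and generalized policy improvement (GPI) as a mechanism for composition, and argued in their Section 4.2 that it satisfies the definition.

Their theorems show that GPI has a performance *guarantee* that grows with the library. This does not imply that its performance grows. The difference between the two is the benefit of composition, and a new skill can destroy it. In this paper we ask whether any efficient agent can both compose and accumulate.

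We first show that the problem arises without an adversary. We compute the exact long-horizon performance of GPI on a tree with Gaussian features. In high dimension, with high probability, adding many (but subexponentially many) randomly chosen tasks reduces GPI's limiting share of the optimal value from a constant to almost zero. All policies and SFs in this result are exact.

We then consider every agent that, like GPI, sees and acts on the environment through its skills. The agent may have unlimited memory, randomness and computation, as well as a simulator. If it is monotone, the exponent of its simulation cost in the size of the library bounds the number of skills that it can profitably combine. This bound holds in each finite environment separately and is attained up to any fixed tolerance. Without simulation, it says that the lower bound in the GPI theorem is an *upper* bound for every monotone agent of this kind. A separate worst-case lower bound covers agents that can query the environment freely.

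## 2 Background and problem formulation

We consider Markov decision processes (MDPs) that share states, actions, dynamics $p$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A *task* $w\in\mathbb R^d$ has rewards $r(s,a)=\phi(s,a)^\top w$, where the features $\phi$ are fixed. The SFs of a policy $\pi$ are

$$\psi^\pi(s,a)=\mathrm E^\pi\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t)\,\Big|\,S_0=s,\ A_0=a\Big].$$

We normalize values, so that $Q^\pi=(1-\gamma)(\psi^\pi)^\top w$ and $V^\pi(s)=\mathrm E_{a\sim\pi(s)}Q^\pi(s,a)$. Unless stated otherwise, values refer to the target task $w$.

A *library* is a list of distinct source tasks together with optimal policies $\pi_1,\dots,\pi_N$ for them. Their SFs give $Q_i=Q^{\pi_i}$ and $V_i=V^{\pi_i}$. GPI selects an action that maximizes $\max_iQ_i(s,a)$, and Theorem 1 of [5], applied with exact values, yields

$$V^{\mathrm{GPI}}(s)\ \ge\ G(s):=\max_{i,a}Q_i(s,a).\tag{1}$$

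An *instance* $I$ consists of a finite environment, a start state $s_0$, a target with rewards in $[0,1]$, and a nonempty library of deterministic policies. Let $J(I)$ be an agent's expected normalized return on $I$. We write $I'\subseteq I$ if $I'$ is obtained by deleting entries of the library.

**Definition.** An agent is *$\epsilon$-monotone* if $J(I')\le J(I)+\epsilon$ whenever $I'\subseteq I$. It is *monotone* if this holds with $\epsilon=0$.

Barreto et al. state their requirement for action values at all pairs $(s,a)$. Adding a state that leads directly to $s_0$ turns their inequality into ours. We allow a tolerance and do not require the agent's policy to be stationary.

## 3 Generalized policy improvement in a random environment

For this section only, we use an infinite environment with unbounded rewards. The states are the finite strings over $A\ge2$ actions, $s_0$ is the empty string, and action $a$ leads from $s$ to $sa$. The features $\phi(s,a)$ are independent standard normal vectors in $\mathbb R^d$, drawn once.

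The agent begins with the SFs of the uniformly random policy $\pi_0$, which is optimal for the zero task. It then solves tasks $u_1,\dots,u_n$ and adds their optimal policies $\pi_1,\dots,\pi_n$. We measure a library $L$ by the share of the optimal value that GPI obtains from it:

$$f(L)=\lim_{\gamma\to1}\frac{\mathrm E\,V^{\mathrm{GPI}(L)}(s_0)}{\mathrm E\,V^*(s_0)}.$$

The expectations are over the features, and the tasks are held fixed in the limit.

**Theorem 1 (Cosine law).** *Let the target $w$ be a unit vector.*

*(a) Let $\mu_A$ be the expected maximum of $A$ independent standard normal variables. Then*

$$f(\{\pi_0\})=\kappa_A:=\mu_A\sqrt{\frac{A}{2(A-1)\ln A}}.$$

*(b) Let $u_1,\dots,u_n$ be unit vectors different from $\pm w$, with $\rho:=\max_ju_j^\top w>0$. Then*

$$f(\{\pi_0,\pi_1,\dots,\pi_n\})=f(\{\pi_1,\dots,\pi_n\})=\rho.$$

All proofs are in Appendix A. We have $\kappa_2=1/\sqrt{\pi\ln2}\approx0.678$, and $\kappa_A\to1$ as $A\to\infty$. With many actions, the agent is therefore nearly optimal before it has solved any nonzero task. Solving one task whose cosine with the target is small and positive takes almost all of this away.

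The share $\rho$ is what the policy of the closest source task earns on its own. So GPI gains nothing from composition at leading order, even when $w$ lies in the span of the source tasks.

Recovery is slow. Suppose that the $u_j$ are drawn independently and uniformly from the sphere. The cap bound $\Pr(u_j^\top w\ge x)\le e^{-dx^2/2}$ [4] shows that $0<\rho<x$ with probability at least $1-2^{-n}-ne^{-dx^2/2}$. Thus, for $A=2$ and any $n\le e^{d/5}$, training lowers $f$ with probability at least $1-2^{-n}-e^{-d/35}$.

The intuition is as follows. The action values of $\pi_0$ average out the distant future, so they point toward nearby rewards. The value of a deterministic source policy has fluctuations of order $\sqrt H$, which come from the entire path ahead. These fluctuations decide GPI's comparisons and keep it on one policy $\pi_j$ for a long time. Meanwhile the component of the reward orthogonal to $u_j$ averages to zero.

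## 4 The price of monotone transfer

One might hope to repair GPI with a better rule for combining values, or with some planning. We now determine how much such repairs can achieve.

### 4.1 Agents that act through their skills

Let each entry $i$ of the library also specify a greedy policy $g_i(s)\in\operatorname{argmax}_aQ_i(s,a)$. We call the entry a *skill*. It proposes two actions at each state, $a_{i,0}(s)=\pi_i(s)$ and $a_{i,1}(s)=g_i(s)$. The *move* $(i,e)$ executes $a_{i,e}(s)$. The *report* at $s$ lists $r(s,a_{i,e}(s))$ and $Q_j(s,a_{i,e}(s))$ for all $i$, $j$ and $e$.

A *skill-based agent* is any randomized algorithm that knows $\gamma$, observes reports and selects moves. It may also simulate any move from any state that it has visited or simulated, receiving a pointer to an independently sampled successor and the report there. It does not see the names of states, actions or source tasks, and cannot test them for equality. It has *budget* $q$ if, given $N$ skills, it simulates at most $q(N)$ moves before each real one. Throughout this subsection $\gamma$ is fixed, and $q$ may depend on it arbitrarily.

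GPI is skill-based with budget zero, as is selecting the best stored policy. The class also contains rollouts and tree search over the proposed actions. Some restriction on what the agent sees is necessary for a bound that holds in every environment, since an agent that recognized a particular MDP could have its solution built in.

A *$k$-skill plan* makes moves that involve at most $k$ distinct skills along each trajectory. At any time it may also *commit*: it picks the skill $i$ that attains $G(s)$, executes $g_i$ once, and follows $\pi_i$ forever. The plan may know the MDP, choose its skills adaptively, and alternate between them as often as it likes. The best value of such a plan is $U_k(I)=U(s_0,\emptyset)$, where $U$ is the unique solution, over sets $K$ of at most $k$ skills, of

$$U(s,K)=\max\Big\{G(s),\ \max_{(i,e):\,|K\cup\{i\}|\le k}\big[(1-\gamma)\,r(s,a_{i,e}(s))+\gamma\,\mathrm E\,U(S',K\cup\{i\})\big]\Big\}.\tag{2}$$

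Here $S'\sim p(\cdot\,|\,s,a_{i,e}(s))$. Note that $U_0(I)=G(s_0)$, and that $U_k$ cannot decrease when skills are added.

**Theorem 2 (Limit on composition).** *Consider an $\epsilon$-monotone skill-based agent with budget $q$. For every instance $I$ with $n$ skills and all integers $k\ge0$ and $m\ge1$,*

$$J(I)\ \le\ U_k(I)+\epsilon+\frac{H\,(q(nm)+1)}{m^{k+1}}.\tag{3}$$

*In particular, if $q(N)=o(N^{k+1})$, then $J(I)\le U_k(I)+\epsilon$ for every $I$. It suffices that the agent be $\epsilon$-monotone on instances with three features in which each source task has a unique optimal policy.*

The proof converts any success into a failure. Given $I$, we hide each skill among $m-1$ decoys that report the same values but do not work together. On the original skills the agent behaves as it does in $I$. On the full library it must find $k+1$ compatible skills before it can exceed $U_k$. The new environment has $2nm$ actions, so the argument uses monotonicity across action sets of all sizes.

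Both the value $U_k$ and the exponent are the right ones.

**Theorem 3 (Attainability).** *For every $k\ge0$ and $\epsilon\in(0,1)$ there is an $\epsilon$-monotone skill-based agent with budget $N^{k+o(1)}$ such that $U_k(I)-\epsilon\le J(I)\le U_k(I)$ for every instance $I$.*

The constants here depend on $k$ and $\epsilon$, and at least exponentially on $H$. Together, the two theorems show that the best achievable performance is a step function of the exponent. Raising the budget from $N^{k+0.01}$ to $N^{k+0.99}$ gains nothing beyond the tolerance, in any environment. The next step, however, can span almost the whole range of values.

**Proposition 1.** *For every $k\ge0$ and $\gamma,\theta\in(0,1)$ there is an instance with $n=2k+3$ skills in which $U_k\le\theta\gamma^{n+1}$ and $U_{k+1}=\gamma^{n+1}$. In this instance, every deterministic stationary policy that satisfies $V^\pi\ge\max_iV_i$ at all states has $V^\pi(s_0)=\gamma^{n+1}$.*

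These results have two consequences for the framework of [5]. First, take any skill-based agent with budget $o(N)$ that enjoys the guarantee (1). Then

$$\sup_{I'\subseteq I}\big[J(I')-J(I)\big]\ =\ \sup_I\big[J(I)-U_0(I)\big].\tag{4}$$

Theorem 2 gives "$\ge$", and "$\le$" follows from $J(I)\ge U_0(I)\ge U_0(I')$. In words, *the agent's worst negative transfer equals its best gain from composition*. For GPI, Proposition 1 shows that both sides tend to $1$ as $\gamma\to1$.

Second, the original definition concerns deterministic stationary policies, and these cannot avoid composing.

**Corollary 1.** *For any fixed $\gamma$, no skill-based agent with a budget polynomial in $N$ has all three of the following properties:*

1. *It is monotone.*
2. *Given an environment, a target and a library, it follows one deterministic stationary policy from all start states.*
3. *Given a single skill, it does at least as well as that skill's policy.*

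### 4.2 Agents with unrestricted queries

We now let the agent see the target, the source tasks, and the names of all states and actions. It may query any state. The answer contains the transitions and features of all actions there, together with the actions and SFs of the library policies. The answer at the current state is free. Queries made before the first action can serve as pretraining.

**Theorem 4.** *For every $n\ge2$ there is a family of deterministic instances with three actions, $2n+1$ features, at most $2n$ source tasks and $H=8(n+1)$ with the following property. Suppose that, on this family, an agent is $\frac18$-monotone, satisfies $J(I)\ge V^{\mathrm{GPI}}(s_0)-\frac18$, and makes at most $q$ queries before each action. Then $q\ge(2^{n-2}-1)/n$.*

The exponential cost comes from comparing the library with all of its subsets. If we only compare the agent with its own past, there is a simple remedy. Evaluate GPI on each of the $N$ prefixes of the library, using $O(\epsilon^{-2}\log(N/\epsilon))$ rollouts of length $O(H\log(1/\epsilon))$ per prefix, and follow the best. By Hoeffding's inequality, the expected return is within $\epsilon$ of the best prefix value. This agent is $\epsilon$-monotone along its own history and within $\epsilon$ of GPI.

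## 5 Related work

The closest work is that of Barreto et al. [5]. Their two theorems are unaffected by our results. What fails is the inference from those theorems to monotonicity. A single-task form of GPI appeared earlier as parallel rollout [8], and committing to the best stored policy is the set-max policy of Zahavy et al. [19].

Later work constructs libraries on which GPI is optimal [1, 3], or strengthens its guarantee through policy switching [18] and lookahead [2]. These guarantees bound performance from below, whereas Theorem 2 bounds it from above for a whole class of agents. Failures of GPI have been traced to approximation error [7] and to decentralized execution [20]. Ours involve one agent with exact values.

Gelly and Silver [10] observed that a stronger rollout policy can produce a weaker search. Laidlaw et al. [14] found that acting greedily on the values of the uniform policy is often optimal in benchmarks. Zheng et al. [21] report that one improvement step from a fixed behavior policy can outperform a learned family of task-specific policies. Theorem 1 exhibits an effect of this kind in a solvable model, although we do not claim that it explains those experiments. Random trees are a classical model for search [12]. Ollivier [15] studies SFs under Gaussian rewards in order to choose the features.

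In supervised learning, classifiers can be modified so that their expected error never increases with the size of an i.i.d. sample [6]. That requirement is closer to our comparison of prefixes. Theorem 2 resembles results in mechanism design, where a consistency requirement forces optimization over a restricted range [9]. The agent in Theorem 3 is sparse sampling [13] applied to (2).

## 6 Conclusion

For skill-based agents, the price of monotone transfer is a factor of $N$ in simulation for each additional skill to be combined. GPI combines arbitrarily many skills without simulation, and its gains can be lost when the library grows. On Gaussian trees with long horizons, they are lost under ordinary random training.

Our results leave open which structured environments allow cheap monotone composition. Both the tree and our lower-bound constructions have irreversible choices, so environments in which trajectories merge again are a natural place to look.

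---

# Supplementary Material

## A Proofs of theoretical results

### A.1 The cosine law

**In this subsection values are not normalized.** Put $\nu=\sqrt{2\ln A}$.

A union bound gives $\|\phi(s,a)\|\le C\sqrt{|s|+1}$ for all $(s,a)$, where $C$ is an integrable random variable. All discounted sums below therefore converge absolutely, almost surely and in mean. Optimal actions and GPI actions are almost surely unique, because the quantities compared at a state are independent and have densities.

We use three standard facts.

- The supremum of a separable Gaussian family with variances at most $\sigma^2$, if finite, has variance at most $\sigma^2$ [16].
- If $F$ is nondecreasing and $F'$ is nonincreasing in each of a set of independent variables, then $\mathrm E[FF']\le\mathrm EF\,\mathrm EF'$. This is Harris's inequality [11].
- Let $Z_T$ be the largest sum along a path of length $T$ from the root of an $A$-ary tree with independent standard normal edge weights. Then $Z_T/T\to\nu$ almost surely. This is the Hammersley–Kingman–Biggins theorem [17].

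The first and third facts give $\mathrm EZ_T/T\to\nu$. Also, $\mathrm EZ_T\le\nu T$, since $Z_T$ is a maximum of $A^T$ centered normal variables of variance $T$.

**Lemma 1.** *For a unit task, $\mathrm EV^*(s_0)\le\nu H$, and $\mathrm EV^*(s_0)/H\to\nu$ as $\gamma\to1$.*

*Proof.* Along any path,

$$\sum_{t\ge0}\gamma^tr_t=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}r_t.\tag{5}$$

Since $(1-\gamma)\sum_T\gamma^{T-1}T=H$, the upper bound follows. For the lower bound, repeatedly follow the best discounted path of length $\ell$. The blocks are identically distributed, so the expected return divided by $H$ tends to $\mathrm EZ_\ell/\ell$. Now let $\ell\to\infty$. ∎

We next prepare part (b). Write $\rho_j=u_j^\top w$, and number the tasks so that $\rho_1=\rho$. Let $M(s)=\max_{0\le j\le n}V_j(s)$. Along a path $s_0,a_0,s_1,\dots$ with rewards $r_t$, put $B_t=r_t+\gamma M(s_{t+1})$. On the GPI path,

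$$B_t=\max_{j,a}Q_j(s_t,a).\tag{6}$$

Divide the GPI path into *runs*. The first run starts at time $0$. A run that starts at time $t$ has as its *leader* the smallest $j$ with $V_j(s_t)=M(s_t)$.

- If $j\ge1$, the run ends at the first $\tau\ge t$ with $\pi_j(s_\tau)\ne a_\tau$, if there is one.
- If $j=0$, the run ends at $\tau=t$.

The next run starts at $\tau+1$. At each end time put $D_\tau=B_\tau-V_j(s_\tau)$, which is nonnegative by (6). At all other times put $D_t=0$. For a finished run,

$$M(s_t)=\sum_{i=t}^{\tau}\gamma^{i-t}r_i+\gamma^{\tau+1-t}M(s_{\tau+1})-\gamma^{\tau-t}D_\tau .$$

If a run never ends, $M(s_t)$ equals the remaining return. Telescoping, the return $R$ of GPI satisfies

$$R=M(s_0)+\sum_{t\ge0}\gamma^tD_t.\tag{7}$$

For $\beta>0$, define $\xi=\sum_{j=0}^n\xi_j$ by

$$\xi_0=\mathrm E\,e^{-\beta Y^+/A},\qquad \xi_j=\frac1\beta\sqrt{\frac{1-\gamma^2}{2\pi(1-\rho_j^2)}}\quad(j\ge1).$$

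Here $Y=Q_1(s,b)-Q_0(s,b)$, whose law is the same for all fixed $(s,b)$.

**Lemma 2.** *Let $0<\lambda\le\nu$ and $\alpha=\lambda\rho\nu+\lambda^2/2$. For every $T\ge1$, the GPI path satisfies*

$$\mathrm E\exp\Big(\sum_{t<T}(\lambda r_t-\beta D_t)\Big)\le n\,e^{T(\alpha+A\xi)}.$$

*Proof.* Fix a deterministic path of length $T$. Fix also a *schedule*, meaning a set of end times in $\{0,\dots,T-1\}$ and a leader for each run. If $T-1$ is not an end time, the last run is unfinished and its leader is at least $1$. Let $\Omega$ be the event that GPI produces this path and schedule. Let $\mathcal F_t$ be generated by the features in the subtree rooted at $s_t$.

For each run, starting at $t$, we define a nonnegative $\mathcal F_t$-measurable variable $W$ that bounds the run's factor in the exponential on $\Omega$.

*Case 1: a finished run on $[t,\tau]$ with leader $j\ge1$.* Put $\ell=\tau-t$. Write the reward on every edge as $\rho_jx+\sqrt{1-\rho_j^2}\,y$, where $x=\phi^\top u_j$. The fields $x$ and $y$ consist of independent standard normal variables.

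Prune the tree by deleting the edge $(s_\tau,a_\tau)$ and everything below it. Let $\mathcal E$ be the event that the $u_j$-optimal path from $s_t$ in the pruned tree passes through $s_\tau$. Let $Z$ be the return, on task $w$, of the $u_j$-optimal path from $s_\tau$ in the pruned tree.

On $\Omega$, the policy $\pi_j$ leads from $s_t$ to $s_\tau$ and then avoids the deleted edge. Hence $\mathcal E$ holds and $Z=V_j(s_\tau)$. We may therefore take

$$W=\mathbf 1_{\mathcal E}\;e^{\lambda(r_t+\dots+r_\tau)}\;\mathbf 1\{Z\le B_\tau\}\,e^{-\beta(B_\tau-Z)}.$$

Condition on the whole field $x$, and on all features outside the branches that leave $s_\tau$ by an action other than $a_\tau$. This determines $\mathcal E$, $B_\tau$ and the rewards of the run. Conditionally, $Z$ is normal with variance $(1-\rho_j^2)/(1-\gamma^2)$. Bounding its density by its maximum shows that $\mathbf 1\{Z\le B_\tau\}e^{-\beta(B_\tau-Z)}$ has conditional mean at most $\xi_j$.

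The remaining factor of $W$ is independent of $\mathcal F_{\tau+1}$. Let $X$ be the sum of $x$ over the $\ell$ edges from $s_t$ to $s_\tau$. Integrating out $r_\tau$ and the $y$-values on these edges gives

$$\mathrm E[W\,|\,\mathcal F_{\tau+1}]\le\xi_j\,e^{\lambda^2/2}\,e^{\lambda^2(1-\rho_j^2)\ell/2}\;\mathrm E\big[\mathbf 1_{\mathcal E}e^{\lambda\rho_jX}\big].$$

Restoring the deleted branch only adds paths through $s_\tau$. So on $\mathcal E$ the $u_j$-optimal path from $s_t$ in the full tree also passes through $s_\tau$. By symmetry, $\Pr(\mathcal E)\le A^{-\ell}$.

Suppose that $\rho_j\le0$. Given the other variables, $\mathbf 1_{\mathcal E}$ is nondecreasing in each summand of $X$. Harris's inequality gives

$$\mathrm E\big[\mathbf 1_{\mathcal E}e^{\lambda\rho_jX}\big]\le A^{-\ell}e^{\lambda^2\rho_j^2\ell/2}.$$

Suppose instead that $\rho_j>0$, and put $\vartheta=\lambda\rho_j/\nu\in(0,1)$. Since $\mathrm Ee^{\nu X}=A^\ell$, Hölder's inequality gives

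$$\mathrm E\big[\mathbf 1_{\mathcal E}e^{\lambda\rho_jX}\big]\le\Pr(\mathcal E)^{1-\vartheta}\big(\mathrm Ee^{\nu X}\big)^{\vartheta}\le A^{-\ell+2\vartheta\ell}=A^{-\ell}e^{\lambda\rho_j\nu\ell}.$$

For either sign of $\rho_j$,

$$\mathrm E[W\,|\,\mathcal F_{\tau+1}]\le(e^\alpha/A)^{\ell+1}A\xi_j.\tag{8}$$

*Case 2: a run with leader $0$.* Fix $b\ne a_t$, and let $Y=Q_1(s_t,b)-Q_0(s_t,b)$. On $\Omega$, (6) gives

$$D_t=\frac1A\sum_a\big(B_t-Q_0(s_t,a)\big)\ge\frac{B_t-Q_0(s_t,b)}A\ge\frac{Y^+}A.$$

Take $W=e^{\lambda r_t-\beta Y^+/A}$. Since $r_t$, $Y$ and $\mathcal F_{t+1}$ are independent, (8) holds with $\ell=0$ and $j=0$.

*Case 3: an unfinished run with leader $j$.* Put $\ell=T-t$. Let $\mathcal E$ be the event that $\pi_j$ leads from $s_t$ to $s_T$, and take $W=\mathbf 1_{\mathcal E}e^{\lambda(r_t+\dots+r_{T-1})}$. The event has probability $A^{-\ell}$ and is nondecreasing in the $x$-values along the run. The two estimates from Case 1 give $\mathrm EW\le(e^\alpha/A)^\ell$.

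We now multiply the variables $W$. Those of the runs after an end time $\tau$ are $\mathcal F_{\tau+1}$-measurable. We can thus apply (8) to the first run, then to the second, and so on. The expected product is at most $(e^\alpha/A)^T\prod A\xi_j$, where the product is over the leaders of the finished runs.

Finally, sum over the $A^T$ paths and over all schedules. Each time is either not an end time or the end of a run with some leader, and an unfinished run has at most $n$ possible leaders. The total is at most $n\,e^{\alpha T}(1+A\xi)^T$. ∎

**Theorem 1 (restated).** *For a unit target, $f(\{\pi_0\})=\kappa_A$. For unit source tasks different from $\pm w$ with $\rho>0$, the share is $\rho$, with or without $\pi_0$.*

*Proof.* (a) At a fixed state $s$, the values $X_a=Q_0(s,a)$ are independent centered normal variables. Their variance $v$ satisfies $v=1+\gamma^2v/A$, and their average is $V_0(s)$.

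Whether the greedy policy reaches $s$ depends on the subtree of $s$ only through $V_0(s)$. The vector $(X_a-V_0(s))_a$ is independent of $V_0(s)$ and the features outside this subtree, taken together. Given that $s$ is reached, the advantage $\max_aX_a-V_0(s)$ therefore has mean $\mu_A\sqrt v$.

The return is $V_0(s_0)$ plus the discounted sum of these advantages, so its mean is $H\mu_A\sqrt v$. Since $v\to A/(A-1)$, Lemma 1 gives the claim.

(b) The policy $\pi_1$ is independent of the features orthogonal to $u_1$, and all unit tasks have the same expected optimal value. Hence $\mathrm EV_1(s_0)=\rho\,\mathrm EV^*(s_0)$. By (7), $\mathrm ER\ge\rho\,\mathrm EV^*(s_0)$.

For the upper bound, apply Jensen's inequality to Lemma 2, multiply by $(1-\gamma)\gamma^{T-1}$, and sum over $T$. By (5) and (7),

$$\lambda\,\mathrm ER-\beta\,\mathrm E[R-M(s_0)]\le\ln n+H(\alpha+A\xi).$$

We have $\mathrm EM(s_0)\ge0$ and $\mathrm ER\le\nu H$. Therefore

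$$\frac{\mathrm ER}H\le\rho\nu+\frac\lambda2+\frac{\beta\nu+A\xi+(\ln n)/H}{\lambda}.\tag{9}$$

Choose $\beta=H^{-1/4}$ and $\lambda=H^{-1/8}\le\nu$. For $j\ge1$ we get $\xi_j=O(H^{-1/4})$, since $|\rho_j|<1$.

It remains to bound $\xi_0$. We have $Y=\gamma(V_1(sb)-V_0(sb))$, so $\mathrm EY\sim\rho\nu H$ by Lemma 1. The variable $V_1(sb)$ is $\rho$ times a supremum of normal variables of variance at most $H$, plus a normal variable of variance at most $H$. The variance of $V_0(sb)$ is at most $1$. Thus $\operatorname{Var}Y=O(H)$, and Chebyshev's inequality gives

$$\xi_0\le\Pr(Y<\mathrm EY/2)+e^{-\beta\,\mathrm EY/(2A)}=O(1/H).$$

Now (9) reads $\mathrm ER/H\le\rho\nu+O(H^{-1/8})$, and Lemma 1 finishes the proof. Without $\pi_0$ the argument is the same, with no runs of leader $0$. ∎

### A.2 Skill-based agents

From here on, values are normalized again.

**Theorem 2 (restated).** *An $\epsilon$-monotone skill-based agent with budget $q$ satisfies $J(I)\le U_k(I)+\epsilon+H(q(nm)+1)/m^{k+1}$ on every instance with $n$ skills, for all $k\ge0$ and $m\ge1$.*

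*Proof.* Call the pairs $c=(i,l)\in[n]\times[m]$ *copies*, and write $\bar c=i$. For each set $C$ of copies we construct an instance $I_C$ with $nm$ skills and the same discount factor.

*Dynamics.* The actions are the pairs $(c,e)$ with $e\in\{0,1\}$. The *open* states are the pairs $(s,K)$, where $s$ is a state of $I$ and $K$ is a set of copies. The start state is $(s_0,\emptyset)$.

At $(s,K)$, consider the action $(c,e)$, and put $a=a_{\bar c,e}(s)$ and $K'=K\cup\{c\}$. The reward is $r(s,a)$.

- If $|K'|\le k$ or $K'\subseteq C$, the next state is $(S',K')$ with $S'\sim p(\cdot\,|\,s,a)$.
- Otherwise, the next state is a *closed* state $z(s,a)$.

Let $v_i(s,a)=\mathrm E_{S'\sim p(\cdot|s,a)}V_i(S')\in[0,1]$. At $z(s,a)$, the action $(c,e)$ pays $v_{\bar c}(s,a)$ and leads to an absorbing state that pays this same reward forever.

*Tasks.* Choose distinct unit vectors $u_c\in\mathbb R^2$. The first feature is the reward just defined, and the target is $(1,0,0)$. At every state, the other two features equal $u_c$ under action $(c,0)$ and vanish under action $(c,1)$.

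The source task $(0,u_c)$ pays $1$ for the action $(c,0)$ and strictly less for every other action. Its unique optimal policy $\pi_c$ therefore plays $(c,0)$ everywhere.

*Reports.* We have $V_c(z(s,a))=v_{\bar c}(s,a)$. We claim that

$$V_c(s,K)=V_{\bar c}(s),\qquad Q_c\big((s,K),(c',e)\big)=Q_{\bar c}\big(s,a_{\bar c',e}(s)\big).\tag{10}$$

Indeed, let $a=a_{\bar c',e}(s)$. Under the proposed state values, both kinds of transition have the backup $(1-\gamma)r(s,a)+\gamma v_{\bar c}(s,a)=Q_{\bar c}(s,a)$. So these values solve the Bellman equation of $\pi_c$.

By (10), the action $(c,1)$ is greedy for $Q_c$ at open states, and we take it as $g_c$ there. At the other states the action values do not depend on $C$, and we choose $g_c$ independently of $C$. Consequently, the report at each state is the same for all $C$.

*The original skills.* Choose $\sigma_1,\dots,\sigma_n$ independently and uniformly from $[m]$, and let $C=\{(i,\sigma_i):i\in[n]\}$. Order the library of $I_C$ lexicographically. Let $I'_C\subseteq I_C$ retain only the skills in $C$.

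In $I_C'$, every real or simulated move keeps $K\subseteq C$, so no closed state is reached. By (10), the agent's interaction with $I'_C$ has the same law as its interaction with $I$. Monotonicity gives

$$J(I)=J(I'_C)\le J(I_C)+\epsilon.\tag{11}$$

*The instance $I_\emptyset$.* Here every reachable open state has $|K|\le k$. Write $\bar K=\{\bar c:c\in K\}$, and define

$$\Phi(s,K)=U(s,\bar K),\qquad\Phi(z(s,a))=\max_iv_i(s,a).$$

At an absorbing state, let $\Phi$ be its reward. Then $\Phi$ is the optimal value at closed and absorbing states.

At an open state, an action with $|K'|\le k$ has backup at most $\Phi(s,K)$, by (2). Any other action has backup

$$(1-\gamma)r(s,a)+\gamma\max_iv_i(s,a)=\max_iQ_i(s,a)\le G(s)\le\Phi(s,K).$$

So $\Phi$ bounds the optimal value on the reachable states, and

$$J(I_\emptyset)\le U_k(I).\tag{12}$$

*Coupling.* Run the agent on $I_\emptyset$ and on $I_C$ with the same randomness. The two runs agree until a real or simulated move from an open state has $|K'|=k+1$ and $K'\subseteq C$.

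The run on $I_\emptyset$ is independent of $C$. A fixed set of $k+1$ copies lies in $C$ with probability at most $m^{-(k+1)}$. Up to and including the real move at time $t$, the agent makes at most $(t+1)(q(nm)+1)$ moves. Since rewards lie in $[0,1]$, a union bound gives

$$\mathrm E_CJ(I_C)-J(I_\emptyset)\le(1-\gamma)\sum_{t\ge0}\gamma^t\,\frac{(t+1)(q(nm)+1)}{m^{k+1}}=\frac{H(q(nm)+1)}{m^{k+1}}.$$

Together with (11) and (12), this proves (3). If $q(N)=o(N^{k+1})$, let $m\to\infty$. Monotonicity was used only for the instances $I_C$, which have three features and unique optimal source policies. ∎

**Theorem 3 (restated).** *Some $\epsilon$-monotone skill-based agent with budget $N^{k+o(1)}$ satisfies $U_k-\epsilon\le J\le U_k$ on all instances.*

*Proof.* For $k=0$, commit at once. For $k\ge1$, let $T=\lceil H\ln(3/\epsilon)\rceil$. Put $U^0(s,K)=G(s)$, and obtain $U^t$ by applying the right side of (2) to $U^{t-1}$. By contraction, $U^T\ge U-\epsilon/3$.

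At time $t<T$, an agent that has not yet committed estimates each term in the maximum defining $U^{T-t}(s,K)$, where $K$ is the set of skills used so far. It does so recursively, replacing every expectation by an average over $\ell$ simulated successors. It then takes the option with the largest estimate. At time $T$ it commits.

There are at most $\Lambda=TN^k(2k)^T$ allowed nonempty move sequences of length at most $T$. The recursion therefore simulates at most $\Lambda\ell^T$ moves.

Set $\eta=\epsilon/(6T^2)$. For each node and move in the recursion, consider the average of the *true* next-stage function over the sampled successors. By Hoeffding's inequality and a union bound, all these averages are within $\eta$ of their means, except with probability $2\Lambda\ell^Te^{-2\ell\eta^2}$. This is at most $\epsilon/(3T)$ for some $\ell=O(\log(N+1))$, with a constant depending on $k$, $\epsilon$ and $\gamma$. The budget is thus $N^{k+o(1)}$.

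When all the averages are accurate, induction on the depth shows that every estimate has error at most $T\eta$. Each of the at most $T$ decisions therefore loses at most $2T\eta+\epsilon/(3T)=2\epsilon/(3T)$ in expectation. Hence

$$J\ge U^T(s_0,\emptyset)-2\epsilon/3\ge U_k-\epsilon.$$

The agent executes a $k$-skill plan, so $J\le U_k$. For $I'\subseteq I$ it follows that $J(I')\le U_k(I')\le U_k(I)\le J(I)+\epsilon$. ∎

**Proposition 1 (restated).** *Some instance with $n=2k+3$ skills has $U_k\le\theta\gamma^{n+1}$ and $U_{k+1}=\gamma^{n+1}$, and every deterministic stationary policy that dominates its library earns $\gamma^{n+1}$.*

*Proof.* Take states $x_0,\dots,x_n$, starting at $x_0$, and three actions with immediate reward zero.

- *Quit* leads to an absorbing state with reward $0$.
- *Cash* at $x_h$ leads to an absorbing state with reward $(\gamma\theta)^{n-h}$.
- *Go* leads from $x_h$ to $x_{h+1}$, and acts as quit at $x_n$.

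Seen from $x_0$, cashing at $x_h$ is worth $\gamma^{n+1}\theta^{n-h}$. Cashing later is thus strictly better.

The policy $\pi_i$, for $1\le i\le n$, goes at $x_{i-1}$, cashes at $x_i$, and quits elsewhere. It is uniquely optimal for the task that rewards an added feature $\mathbf 1\{a=\pi_i(s)\}$.

Among the states $x_h$, the value $V_i$ is positive only at $x_{i-1}$ and $x_i$. So skill $i$ proposes go at $x_h$ exactly when $h\in\{i-2,i-1\}$. Committing before $x_{n-2}$ cannot lead to cashing at $x_n$. Reaching $x_{n-2}$ requires $2k+1$ go moves, and $k$ skills supply at most $2k$. Hence $U_k\le\theta\gamma^{n+1}$. The skills $2,4,\dots,2k+2$ reach $x_{n-1}$, and committing there gives the optimal value $\gamma^{n+1}$.

Finally, for $h<n$, both cash and quit are worth less at $x_h$ than $V_{h+1}(x_h)$. A deterministic stationary policy that dominates the library must therefore go at all these states. It must cash at $x_n$ to match $V_n(x_n)$. ∎

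*Proof of Corollary 1.* Choose $k$ with $q(N)=o(N^{k+1})$, and take the instance of Proposition 1. By properties 1 and 3, the agent does at least as well as every library policy from every start state. By property 2, it then earns $\gamma^{n+1}>U_k$. This contradicts Theorem 2. ∎

### A.3 Unrestricted queries

**Theorem 4 (restated).** *On a family with three actions, $2n+1$ features, at most $2n$ source tasks and $H=8(n+1)$, every $\frac18$-monotone agent that is within $\frac18$ of GPI has $q\ge(2^{n-2}-1)/n$.*

*Proof.* The environments are indexed by $z\in\{0,1\}^n$. Their states are the binary strings of length at most $n$, together with absorbing states whose names do not depend on $z$. The start is the empty string. Only absorbing states give target reward.

Actions $0$ and $1$ append a bit. At length $n$ they lead instead to an absorbing state with reward $0$. The third action, *stop*, leads from a string of length $h$ to an absorbing state with reward $\delta_h=\frac18(\gamma/2)^{n-h}$. The one exception is that stopping at $z$ leads to an absorbing state with reward $1$. The *null* environment has the same states and no exception.

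For $h\in[n]$ and $b\in\{0,1\}$, let $\pi_{h,b}$ stop at strings of length $h$ that end in $b$, and play $1-b$ at all other states. Add the $2n$ features $\mathbf 1\{a=\pi_{h,b}(s)\}$, and take their coordinate vectors as source tasks. Each $\pi_{h,b}$ is uniquely optimal for its task. The family consists of these environments with all nonempty sublibraries.

The target value of $\pi_{h,b}$ at a string is positive only if the policy stops there immediately. Consider GPI with the library $\{\pi_{h,z_h}:h\in[n]\}$, at a prefix of $z$ of length $h<n$. The action $z_{h+1}$ scores at least $\gamma^2\delta_{h+1}=2\gamma\delta_h$, stop scores $\gamma\delta_h$, and the other bit scores $0$. So GPI reaches $z$, stops there, and earns $\gamma^{n+1}\ge\frac78$. By the two hypotheses, the agent earns at least $\frac58$ with the full library, for every $z$.

With the full library, the answer to a query differs from the null answer only at $z$ and at its parent. Indeed, the only policy that stops at $z$ is $\pi_{n,z_n}$, and this policy never enters $z$ from the parent.

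Draw $z$ uniformly, and couple the agent's run with its run in the null environment. To collect reward $1$, the agent must visit the parent of $z$ before its $n$th action. Until that action, the null run makes at most $nq$ queries and visits at most one string of length $n-1$. Each of these states is $z$ or its parent with probability at most $2^{1-n}$. So reward $1$ is collected with probability at most $(nq+1)2^{1-n}$.

Every other outcome is worth at most $\frac18$. Therefore

$$\frac58\le\frac18+(nq+1)\,2^{1-n},$$

which gives $q\ge(2^{n-2}-1)/n$. ∎
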